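\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Amap}{\mathcal{A}}
\newcommand{\Dx}{\mathcal{D}_x}
\newcommand{\PQ}{\mathrm{PQ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{Hypothesis $\PQ(\alpha)$}

\title{Storage Lower Bounds for Explicit\\ Rank One Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching solves a semidefinite program with an $n\times n$ variable, $m$ constraints and a rank $r$ solution while storing $O(m+nr)$ numbers. We ask whether the term $m$ can be removed when the data are explicit and may be reread at will, and we give two reductions indicating that it cannot. Both use programs with a unique solution of rank exactly one, strict complementarity and polynomially bounded conditioning. In standard equality form, a polynomial time solver with storage $m^{1-\delta}+n$ would solve all polynomially conditioned $N\times N$ linear systems in polynomial time and $N^{1-\Omega(1)}$ bits, provided that random homogeneous quadratic equations with a planted solution are hard to solve. With inequality constraints, such a solver would decide reachability in sparse directed graphs on $N$ vertices in polynomial time and $N^{1-\Omega(1)}$ bits. The second reduction needs no hypothesis.
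\end{abstract}

\section{Introduction}
We study the memory needed to solve the semidefinite program (SDP)
\begin{equation}\label{p}\tag{P}
\underset{X\in\Sym^n}{\text{minimize}}\quad \ip{C}{X}\qquad\text{subject to}\quad \Amap X=b,\quad X\succeq 0,
\end{equation}
with data $C\in\Sym^n$, $b\in\RR^m$ and a linear map $\Amap:\Sym^n\to\RR^m$. Its dual is
\begin{equation}\label{d}\tag{D}
\underset{y\in\RR^m}{\text{maximize}}\quad \ip{b}{y}\qquad\text{subject to}\quad C-\Amap^*y\succeq0 .
\end{equation}
We write (P$_\ge$) for the variant with constraints $\Amap X\ge b$, whose dual also requires $y\ge0$.

For problems whose solutions have rank at most $r$, Ding and Grimmer \cite{DG} run a bundle method on the dual and keep only a random sketch of $X$. They name $O(nr)$ as the memory of an ideal method \cite[Section 2]{DG}. Their own method also stores vectors in $\RR^m$, as do the related methods in \cite{YUTC,YTFUC,DYCTU}, so the total is $O(m+nr)$. The difference can be large. Moment relaxations of polynomial problems often have a rank one solution and on the order of $n^2$ constraints \cite{YLCT}, and then a dual vector is about as large as the matrix that sketching avoids.

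The bound $O(m+nr)$ is usually called optimal, because the oracles for $\Amap$ and $\Amap^*$ exchange vectors of length $m$ \cite[Section 1.2]{DYCTU}. This argument does not apply to an algorithm that reads the data one entry at a time. Such an algorithm can evaluate $\|\Amap(xx^\top)-b\|^2$ and its gradient with $O(n)$ numbers. Other known lower bounds concern one algorithm, such as the Burer--Monteiro factorization \cite{WW}, or a convex function hidden behind an oracle \cite{MSSV,MNS,YB}. To our knowledge, no earlier result gives a barrier to the ideal method on explicit instances. An unconditional proof would separate polynomial time from logarithmic space, so we look for reductions from basic problems that have resisted small memory algorithms.

\paragraph{Our Contributions.}
We give two such reductions. They apply even to solvers that only handle rank one solutions, under a quantitative form of the assumptions in \cite{DG}. Call an instance \emph{$K$-regular} if its data are integers of magnitude at most $K$ and it has three properties:
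(i)~{\bf Rank one solution}: the primal solution is unique and equals $x_\star x_\star^\top$, where $0\ne x_\star\in\ZZ^n$ and $\|x_\star\|\le K$.
(ii)~{\bf Strong duality}: the dual attains the primal value, and every dual solution has norm at most $K$.
(iii)~{\bf Strict complementarity}: for some dual solution $y_\star$, the slack $C-\Amap^*y_\star$ has $n-1$ eigenvalues that are at least $1/K$.

A \emph{solver with storage $S$} is a possibly randomized algorithm that receives $K$ and read-only random access to a $K$-regular instance, and prints $x_\star$ or $-x_\star$ with probability at least $2/3$. It runs in time polynomial in $n,m,K$ and uses $\widetilde O(S(n,m))$ bits of working memory. Here $\widetilde O$ hides powers of $\log(nmK)$, and $S$ is nondecreasing and efficiently computable. Asking for the exact answer is harmless, since any $\hat x$ with $\fro{\hat x\hat x^\top-x_\star x_\star^\top}\le 1/10$ rounds to $\pm x_\star$. In particular, the definition allows methods with sublinear convergence rates.

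Our first reduction uses a hypothesis about quadratic equations. Let $q=d^6$ and $x\in\{\pm1,\dots,\pm d\}^d$. Let $\Dx$ be the distribution with weights proportional to $\exp(-\fro{H}^2/2q^2)$ on the lattice
\[
\Lambda_x=\{H\in\ZZ^{d\times d}: x^\top Hx=0\}.
\]
A sample from $\Dx$ is a random homogeneous quadratic equation that $x$ satisfies.

\begin{hypothesis}
Draw $x$ uniformly from $\{\pm1,\dots,\pm d\}^d$. Given $\lfloor d^\alpha\rfloor$ independent samples from $\Dx$, every family of polynomial size circuits finds a common solution in $\{\pm1,\dots,\pm d\}^d$ with probability $d^{-\omega(1)}$.
\end{hypothesis}

The polynomial time attacks we know of need on the order of $d^2$ equations (Section~\ref{sec:cons}). The next theorem is informative as soon as the hypothesis holds for one $\alpha>1$.

\begin{theorem}[Equality Constraints]\label{thm:eq}
Let $1<\beta<\alpha<2$, let $c\ge1$ be an integer, and assume $\PQ(\alpha)$. Suppose \eqref{p} has a solver with storage $S$. Then there is a randomized polynomial time algorithm that uses
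\[
\widetilde O\big(S(n,2N)+n\big)\ \text{bits},\qquad n=2\lceil N^{1/\beta}\rceil,
\]
and does the following. Given an invertible $B\in\ZZ^{N\times N}$ and $v\in\ZZ^N$ such that all entries of $B$, $B^{-1}$ and $v$ have magnitude at most $N^c$, it prints $B^{-1}v$ with entrywise error at most $N^{-c}$, with probability at least $2/3$.
\end{theorem}

Thus finding a rank one solution takes as much memory as solving a general linear system in about $m$ unknowns. With inequality constraints we can dispense with the hypothesis.

\begin{theorem}[Inequality Constraints]\label{thm:ineq}
Suppose \textup{(P$_\ge$)} has a solver with storage $S$. Consider directed graphs with $N$ vertices and $M$ edges, including a loop at each vertex, and let $1\le L\le N$ be an integer. Then a randomized polynomial time algorithm with one-sided error decides reachability in such graphs using
\[
\widetilde O\big(S(n,4n^2)+n+N/L\big)\ \text{bits},\qquad n=2L\lceil\sqrt M\,\rceil+1 .
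\]
\end{theorem}

For $M=O(N)$ and $0<\delta\le1/2$, storage $S=m^{1-\delta}+n$ gives $\widetilde O(N^{1-\delta/3})$ bits, by taking $L=\lceil N^{\delta/3}\rceil$. The ideal storage $S=n$ gives $\widetilde O(N^{3/4})$ bits.

\section{Defining The Hard Instances}\label{sec:def}
If the solution only had to be close to rank one, we could write a linear system into the small entries of $X$. A matrix of rank exactly one has $n$ parameters and cannot hold $N\gg n$ unknowns. We therefore put the unknowns in the dual, and arrange that the primal solution can be found only when a guess about them is correct.

\paragraph{Hiding the Solution Behind a Linear System.}
Let $u=B^{-1}v$, and suppose we wish to test a guess $\theta$ for the entry $u_t$. Choose a secret vector $x$ and put
\[
Q=\|x\|^2I-xx^\top .
\]
This matrix is positive semidefinite with kernel spanned by $x$, and it belongs to $\Lambda_x$. Take random $P_0,\dots,P_N\in\Lambda_x$. As a first attempt, use the homogeneous constraints with matrices $\sum_{i\ge1}B_{ij}P_i+1_{j=t}P_0$, fix the trace of $X$, and use the cost $\sum_{i\ge1}v_iP_i+\theta P_0+\tau Q$. On the feasible set this cost agrees with
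\[
\tau Q+(\theta-u_t)P_0 .
\]
If the guess is right, the solution is $xx^\top$. If it is wrong, the random matrix $P_0$ masks $Q$, and the data reveal nothing beyond random equations satisfied by $x$. We can thus test the guess by seeing whether the solver returns $x$. Writing down the data does not require knowing $u$.

The masking is linear secret sharing \cite{KW}, in its version over the integers \cite{DT}. We apply it with shares taken from the equations that $x$ satisfies, which keeps $xx^\top$ exactly feasible. Two additions are needed. Small extra random terms absorb the rounding errors caused by working over $\ZZ$. A few extra constraints keep the solution exactly at $xx^\top$ in spite of these terms.

\paragraph{The Equality Instance.}
Throughout, $N$ is sufficiently large. Set
\[
d=\lceil N^{1/\beta}\rceil,\qquad d'=\lceil d\log^2d\rceil,\qquad \kappa=N^c,\qquad \Gamma=\kappa^{27},\qquad \tau=\Gamma\kappa^{25}.
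\]
Then $d\le d'<N\le\kappa$ and $2N\le\binom d2$, and $\|u\|_\infty\le\kappa^3$. From now on $\theta$ is an integer with $|\theta|\le\Gamma\kappa^3$, and it is a guess for $\Gamma u_t$.

Draw $x$ uniformly from $\{\pm1,\dots,\pm d\}^d$. A \emph{pad of capacity $R$} is a sum $\sum_{l=0}^{\lfloor\log_2R\rfloor}2^lH_l$ of fresh samples $H_l$ from $\Dx$. Draw pads $P_0,\dots,P_N$ of capacity $\Gamma$, a pad $W_0$ of capacity $\Gamma\kappa^3$, and pads $W_1,\dots,W_N$ of capacity $\kappa^2$. Draw further samples $F_1,\dots,F_{d'}$. In total this takes $O(N\log N)\le d^\alpha$ samples. Define
\begin{align}
A_0&=\Gamma\sum_{i=1}^Nv_iP_i+\theta P_0+W_0+\tau Q,\label{eq:A0}\\
A_j&=\sum_{i=1}^NB_{ij}P_i+1_{j=t}P_0+W_j\quad(1\le j\le N),\qquad A_{N+l}=F_l\quad(1\le l\le d').\label{eq:Aj}
\end{align}
Write $\bar A=A+A^\top$, let $\Diag$ keep only the diagonal of a matrix, and let $\oplus$ form a block diagonal matrix. Let $E_1,\dots,E_{N+d'}\in\Sym^d$ be distinct matrices, each with ones in one symmetric pair of off-diagonal positions and zeros elsewhere. Our SDP has order $n=2d$ and $m=N+d'+1\le2N$ constraints:
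\begin{equation}\label{eq:hard}
\begin{aligned}
&\text{minimize}&&\ip{\bar A_0\oplus\kappa^{70}I}{X}\\
&\text{subject to}&&\ip{\bar A_j\oplus(E_j-\Diag\bar A_j)}{X}=0\qquad(1\le j\le N+d'),\\
&&&\tr X=\|x\|^2,\qquad X\succeq0 .
\end{aligned}
\end{equation}
The second block makes the constraints linearly independent and makes a multiple of $I$ strictly feasible. The samples are too large to store, so Algorithm~\ref{alg} regenerates their entries from a short seed.

\begin{algorithm}[ht]
\caption{One Entry of $B^{-1}v$ from a Rank One SDP Solver}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $B\in\ZZ^{N\times N}$, $v\in\ZZ^N$, an index $t$
\FOR{$\theta=-\Gamma\kappa^3,\dots,\Gamma\kappa^3$}
\FOR{each of $\lceil\log^2\kappa\rceil$ independent trials}
\STATE Draw $x$ and a seed as in Lemma~\ref{lem:prf} \hfill{\it Plant a Solution}
\STATE Run the solver on \eqref{eq:hard} with $K=\kappa^{80}$, computing data entries on demand
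\STATE Count a success if it prints $\pm(x,0)$ within its time and memory limits
\ENDFOR
\STATE {\bf if} at least a third of the trials succeeded {\bf then} print $\theta/\Gamma$ and stop \hfill{\it Accept the Guess}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The Inequality Instance.}
With inequalities we can use the shortest path linear program. Its solution is sparse, and a sparse vector can be stored among the entries of a low rank matrix, a device also used in \cite{JLS}.

To test for a walk of length $L$ from $s$ to $t$, form the layered graph with vertices $(i,z)$ for $0\le i\le L$. Each edge $e=(z,z')$ gives an arc $(i,e)$ from $(i-1,z)$ to $(i,z')$. Number the edges $1,\dots,M$ and fix a prime $p$ between $10LM^2$ and $20LM^2$. Give the arc $(i,e)$ the weight $w_{i,e}=(g_ie+h_i)\bmod p$, where the $g_i,h_i$ are independent and uniform modulo $p$. Such layerwise hashing is a known way to isolate a path \cite{vMP}.

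Let $k=\lceil\sqrt M\,\rceil$, and assign distinct pairs $(a_e,b_e)\in\{1,\dots,k\}\times\{k+1,\dots,2k\}$ to the edges in lexicographic order. Index $X$ by $0$ and by the pairs $(i,a)$ with $1\le i\le L$ and $1\le a\le2k$, so that $n=2Lk+1$. Abbreviate $f_{i,e}=X_{(i,a_e),(i,b_e)}$ and $\xi=X_{00}$. Consider these conditions:
\begin{enumerate}
\item[(a)] $f$ is a nonnegative unit flow from $(0,s)$ to $(L,t)$;
\item[(b)] $X_{(i,a),(i,a)}$ is the sum of $f_{i,e}$ over the edges $e$ with $a\in\{a_e,b_e\}$;
\item[(c)] $X_{0\mu}=0$ and $\max\{0,X_{\mu\mu}+X_{\nu\nu}-1\}\le X_{\mu\nu}\le\min\{X_{\mu\mu},X_{\nu\nu}\}$ for distinct $\mu,\nu\ne0$.
\end{enumerate}
Write them as linear inequalities, two for each equation, and relax each inequality by $\xi$. There are at most $5LM+2n(n-1)\le4n^2$ of them. The SDP is
\begin{equation}\label{eq:path}
\text{minimize}\quad\ip wf+3p(LM)^2\xi\qquad\text{subject to the relaxed inequalities and }X\succeq0 .
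\end{equation}
Doubling all data makes the symmetric coefficient matrices integral.

\section{Consequences and Limitations}\label{sec:cons}
A solver with storage $m^{1-\delta}+n$ would give new algorithms for the three problems below. The first two use $\PQ(\alpha)$ for some $\alpha>1$. The third uses a solver for (P$_\ge$).
\begin{enumerate}
\item {\bf Linear systems.} Theorem~\ref{thm:eq} would give polynomial time and $N^{1-\Omega(1)}$ bits. We know of no such algorithm. The problem is complete for unitary quantum logarithmic space \cite{FL}. If $\PQ(\alpha)$ holds for all $\alpha\in(1,2)$, then storage $n^{2-\delta}$ has the same consequence, by taking $\beta>2-\delta$.
\item {\bf Quantum circuits.} Consider a circuit on $\ell$ qubits with polynomially many gates $U_1,\dots,U_T$ whose entries lie in $\frac15\ZZ$; such gates are universal. Its states solve $5\psi_i-5U_i\psi_{i-1}=0$ with $\psi_0$ given. This system has $(T+1)2^\ell$ unknowns, and its inverse has entries of magnitude at most one. Amplitudes could therefore be computed to error $2^{-\ell}$ in time $2^{O(\ell)}$ and memory $2^{(1-\Omega(1))\ell}$. The tradeoff of Aaronson and Chen \cite{AC} needs time $(\text{depth})^{\Omega(\ell)}$ for this memory.
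\item {\bf Directed reachability.} The best known memory bound in polynomial time is $N/2^{\Theta(\sqrt{\log N})}$ \cite{BBRS}, which has stood for nearly three decades \cite{CDS}. Yamakami's linear space hypothesis \cite{Yam} asserts that $N^{1-\Omega(1)}$ is impossible for deterministic algorithms, even in degree three. Theorem~\ref{thm:ineq} would refute its randomized form.
\end{enumerate}

\paragraph{Evidence for the Hypothesis.}
Hypothesis $\PQ$ is an integer version of the multivariate quadratic assumption of cryptography. We have not derived it from the finite field version or from another standard assumption. Linearization and related algebraic methods are known to run in polynomial time only with $\Omega(d^2)$ equations \cite{CKPS,JLV}. Homogeneity is essential: if $H$ were independent of $x$ and the value $x^\top Hx$ were published, convex programming would recover $x$ from $\widetilde O(d)$ equations \cite{RFP}.

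The continuous analogue of $\Dx$, with $x$ uniform on the unit sphere, is a negatively spiked Wishart model with spike $xx^\top$. Negative spikes were used as a source of hardness in \cite{BKW,KKMR}. For $T$ samples and any spike strength in $(-1,0)$, the formula of \cite{BKW} bounds the squared norm of the likelihood ratio, projected to degree $2D\le2T$, by
\[
\sum_{j=0}^D\binom{T/2+j-1}{j}\EE\ip{x}{x'}^{4j}\le1+\sum_{j=1}^D\Big(\frac{32eTj}{d^2}\Big)^j ,
\]
where $x'$ is an independent copy of $x$. For $T=d^\alpha$ this tends to one whenever $D=o(d^{2-\alpha})$, so low degree tests do not even detect the planted vector. This is evidence only, and our proofs do not use it.

\paragraph{What Remains Open.}
Both lower bounds are conditional on the hardness of the problems listed above. We do not know how to remove $\PQ$ from Theorem~\ref{thm:eq}. Our instances have $K$ equal to a large polynomial in $n$, so we do not exclude methods whose memory is independent of $m$ but grows polynomially with a condition number.

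\appendix
\section{Proofs of Storage Lower Bounds}

\subsection{Auxiliary lemmas}
In this subsection $x\in\{\pm1,\dots,\pm d\}^d$, so $d\le\|x\|^2\le d^3$, and $o(1)$ refers to $d\to\infty$.

\begin{lemma}[Gaussian Mass {\cite{MR}}]\label{lem:mass}
For every lattice $\Lambda$ in a Euclidean space and every point $U$ of that space,
\[
\sum_{H\in\Lambda}e^{-\|H+U\|^2/2q^2}\le\sum_{H\in\Lambda}e^{-\|H\|^2/2q^2}.
\]
\end{lemma}
This is usually stated for $U$ in the span of $\Lambda$. A component orthogonal to the span only decreases the left side.

\begin{lemma}[Tails and Shifts]\label{lem:shift}
Let $H_1,\dots,H_T$ be independent samples from $\Dx$, with $T\le d^2$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, all their entries have magnitude at most $d^7$.
\item[(b)] For fixed $V_1,\dots,V_T\in\Lambda_x$, the total variation distance between $(H_i)_i$ and $(H_i+V_i)_i$ is at most $(\sum_i\fro{V_i}^2)^{1/2}/2q$.
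\end{enumerate}
\end{lemma}
\begin{proof}
Completing the square and using Lemma~\ref{lem:mass} gives $\EE e^{\ip UH}\le e^{q^2\fro U^2/2}$ for all $U$. So each entry exceeds $qd=d^7$ in magnitude with probability at most $2e^{-d^2/2}$, and (a) follows from a union bound.

The laws of $H$ and $H+V$ are both supported on $\Lambda_x$ and have the same normalizing constant. Since $\EE H=0$, their Kullback--Leibler divergence is $\EE(\fro{H-V}^2-\fro H^2)/2q^2=\fro V^2/2q^2$. Adding over the samples and applying Pinsker's inequality gives (b).
\end{proof}

\begin{lemma}[Spanning]\label{lem:span}
Let $F_1,\dots,F_{d'}$ be independent samples from $\Dx$, with $d'=\lceil d\log^2d\rceil$. With probability $1-o(1)$, every $z\perp x$ can be written as $z=\sum_l\lambda_l\bar F_lx$ with $\|\lambda\|\le\|z\|$.
\end{lemma}
\begin{proof}
Each $\bar F_lx$ is orthogonal to $x$. Fix a unit vector $w\perp x$ and a coordinate $i$ with $|w_i|\ge d^{-1/2}$. Let $a$ be the $i$th column of $Q=\|x\|^2I-xx^\top$, and put $V=ax^\top$. Since $a\perp x$, we have $V\in\Lambda_x$ and $\bar Vx=\|x\|^2a$. Moreover
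\[
\fro V\le\|x\|^3\le d^{9/2},\qquad |w^\top\bar Vx|=\|x\|^4|w_i|\ge d^{3/2}\ge4 .
\]
Let $\mathcal E=\{H:|w^\top\bar Hx|<2\}$. The events $H\in\mathcal E$ and $H+V\in\mathcal E$ are disjoint, and by Lemma~\ref{lem:shift}(b) their probabilities differ by at most $d^{-3/2}$. Hence $H\in\mathcal E$ has probability at most $2/3$.

The unit sphere of $x^\perp$ has a $d^{-10}$-net with at most $(3d^{10})^d$ points, and $(3d^{10})^d(2/3)^{d'}=o(1)$. So with probability $1-o(1)$, every net point $w$ has $\max_l|w^\top\bar F_lx|\ge2$. On the event of Lemma~\ref{lem:shift}(a) we have $\|\bar F_lx\|\le2d^{19/2}\le d^{10}$. When both events hold, every unit $w\perp x$ has $\max_l|w^\top\bar F_lx|\ge1$. The map $\lambda\mapsto\sum_l\lambda_l\bar F_lx$ into $x^\perp$ then has $d-1$ singular values that are at least one, which is the claim.
\end{proof}

\begin{lemma}[Regenerating the Samples]\label{lem:prf}
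Assume $\PQ(\alpha)$ and let $T\le d^2$. There is a rule that defines $T$ matrices from $x$ and a uniform seed of at most $d$ bits, with two properties. Any entry can be computed from $x$ and the seed in polynomial time and $\widetilde O(d)$ bits. For uniform $x$, polynomial size circuits that are given $x$ distinguish these matrices from independent samples of $\Dx$ with advantage $o(1)$.
\end{lemma}
\begin{proof}
We first sample $\Dx$ by rejection. Draw the entries of $H$ independently from the discrete Gaussian on $\ZZ$ with parameter $q$, and accept if $x^\top Hx=0$. Each nonempty level set of $H\mapsto x^\top Hx$ is a translate of $\Lambda_x$, so zero is the most likely value by Lemma~\ref{lem:mass}. The value is an integer with variance at most $q^2\|x\|^4$. By Chebyshev's inequality, the acceptance probability is therefore $\Omega(d^{-9})$.

Make $d^{10}$ attempts and return the first accepted matrix, or the zero matrix if none is accepted. Generate each entry from $\lceil\log^2d\rceil$ random bits. The total variation error is $d^{-\omega(1)}$, and the result always lies in $\Lambda_x$. Given $x$ and read-only access to the random bits, any entry of the result can be found in polynomial time and $\widetilde O(1)$ extra bits, by recomputing $x^\top Hx$ for each attempt in turn.

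Consider the polynomial time map that uses random bits to draw $x$ and $\lfloor d^\alpha\rfloor$ matrices in this way, and outputs the matrices. Any preimage of an output contains a common solution of those equations. So $\PQ(\alpha)$ makes this map one-way against polynomial size circuits. One-way functions yield pseudorandom functions, computable in time polynomial in the key length and indistinguishable from random functions by polynomial size circuits \cite{HILL,GGM}. Choose key length $\lceil d^\eta\rceil$, with $\eta>0$ so small that one evaluation takes at most $d$ steps. Circuits of size polynomial in $d$ still have size polynomial in the key length. Let the key be the seed, and let the value of the function at $j$ supply the $j$th random bit of the sampler.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eq}}
We first analyze one trial of Algorithm~\ref{alg} with true samples from $\Dx$. The next two lemmas treat accurate and inaccurate guesses. Their $o(1)$ terms are uniform in $B,v,t,\theta$.

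\begin{lemma}[Accurate Guesses]\label{lem:yes}
If $|\theta-\Gamma u_t|\le1$, then with probability $1-o(1)$ the program \eqref{eq:hard} is $\kappa^{80}$-regular with $x_\star=(x,0)$.
\end{lemma}
\begin{proof}
Assume the events of Lemmas~\ref{lem:shift}(a) and~\ref{lem:span}. A pad of capacity $R$ then has entries of magnitude at most $2R\kappa^7$. Hence the entries of $A_1,\dots,A_N$ have magnitude at most $6\kappa^{36}$, those of $A_0$ are $O(\kappa^{64})$, and all data are integers of magnitude at most $\kappa^{70}$. Every $A_j$, including $A_0$, lies in $\Lambda_x$. So $X_\star=x_\star x_\star^\top$ is feasible and has cost zero.

We now construct a dual solution. Since $Bu=v$, equations \eqref{eq:A0} and \eqref{eq:Aj} give
\[
A_0-\Gamma\sum_{j=1}^Nu_jA_j=\tau Q+D,\qquad D=(\theta-\Gamma u_t)P_0+W_0-\Gamma\sum_{j=1}^Nu_jW_j .
\]
Using $\|u\|_1\le\kappa^4$, the entries of $D$ have magnitude at most $2\kappa^7(\Gamma+\Gamma\kappa^3+\Gamma\kappa^6)\le6\Gamma\kappa^{13}$. Thus $\fro{\bar D}\le12\Gamma\kappa^{14}$. Also $\bar Dx\perp x$, because $x^\top Dx=0$. Lemma~\ref{lem:span} provides $\lambda$ with
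\[
\sum_l\lambda_l\bar F_lx=\bar Dx,\qquad \|\lambda\|_1\le\sqrt{d'}\,\fro{\bar D}\,\|x\|\le12\Gamma\kappa^{16}.
\]
The symmetric matrix $D'=\bar D-\sum_l\lambda_l\bar F_l$ satisfies $D'x=0$. Since $\fro{\bar F_l}\le2\kappa^8$, it also satisfies $\fro{D'}\le12\Gamma\kappa^{14}+24\Gamma\kappa^{24}\le\tau$.

Take $y_j=\Gamma u_j$ for $j\le N$, take $y_{N+l}=\lambda_l$, and give the trace constraint multiplier zero. The dual objective is zero, and the slack is
\[
\big(2\tau Q+D'\big)\ \oplus\ \Big(\kappa^{70}I-\sum_{j=1}^{N+d'}y_j(E_j-\Diag\bar A_j)\Big).
\]
The first block annihilates $x$, and its eigenvalues on $x^\perp$ are at least $2\tau\|x\|^2-\tau\ge1$. The sum in the second block has operator norm at most $\kappa^{31}\cdot13\kappa^{36}+12\kappa^{43}\cdot3\kappa^7$, so that block is at least $I$. Hence $y$ is dual optimal and property (iii) holds. By complementary slackness every primal solution is a multiple of $X_\star$, and the trace constraint fixes the multiple. This proves (i).

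Finally, let $y$ be any dual solution. Its objective value is zero, so its trace multiplier is zero. All other constraint matrices are traceless, so the slack has trace $\tr C\le2\kappa^{71}$. The slack is positive semidefinite, so this also bounds each of its entries. Its entry in the position of $E_j$ is $-y_j$. Therefore $\|y\|\le\kappa^{73}$, which proves (ii).
\end{proof}

\begin{lemma}[Inaccurate Guesses]\label{lem:no}
Assume $\PQ(\alpha)$. If $|\theta-\Gamma u_t|\ge\Gamma/\kappa$, then a trial succeeds with probability $o(1)$.
\end{lemma}
\begin{proof}
We show that the pads can absorb the term $\tau Q$. Put
\[
\sigma_0=\frac{\tau}{\theta-\Gamma u_t},\qquad \sigma_i=-\sigma_0(B^{-1})_{ti}\quad(1\le i\le N).
\]
Then $|\sigma_0|\le\kappa^{26}$ and $|\sigma_i|\le\kappa^{27}=\Gamma$, and
\begin{equation}\label{eq:kernel}
\Gamma\sum_{i=1}^Nv_i\sigma_i+\theta\sigma_0=\tau,\qquad \sum_{i=1}^NB_{ij}\sigma_i+1_{j=t}\sigma_0=0\quad(1\le j\le N).
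\end{equation}
Let $s_i$ be an integer nearest to $\sigma_i$, so $|s_i|\le\Gamma$. Define the integers
\[
r_0=\tau-\Gamma\sum_{i=1}^Nv_is_i-\theta s_0,\qquad r_j=-\sum_{i=1}^NB_{ij}s_i-1_{j=t}s_0 .
\]
By \eqref{eq:kernel} and $|s_i-\sigma_i|\le1/2$,
\[
|r_0|\le\tfrac12(\Gamma\kappa^2+\Gamma\kappa^3)\le\Gamma\kappa^3,\qquad |r_j|\le\tfrac12(\kappa^2+1)\le\kappa^2 .
\]
With $P_i'=P_i+s_iQ$ and $W_j'=W_j+r_jQ$, equations \eqref{eq:A0} and \eqref{eq:Aj} become
\[
A_0=\Gamma\sum_{i=1}^Nv_iP_i'+\theta P_0'+W_0',\qquad A_j=\sum_{i=1}^NB_{ij}P_i'+1_{j=t}P_0'+W_j' .
\]
Call the program obtained by omitting $\tau Q$ from \eqref{eq:A0} the \emph{blank} program. We have shown that \eqref{eq:hard} equals the blank program built from the shifted pads.

Each pad was shifted by an integer multiple of $Q$, and the multiplier is at most the capacity in magnitude. Writing the multiplier in binary, the same shift results from adding $0$ or $\pm Q$ to each sample in the pad. These choices do not depend on the samples. Now $Q\in\Lambda_x$, $\fro Q\le d^{7/2}$, and there are at most $d^2$ samples. By Lemma~\ref{lem:shift}(b), for each fixed $x$ the program \eqref{eq:hard} is within total variation distance $d\cdot d^{7/2}/2q=o(1)$ of the blank program built from unshifted samples.

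It remains to bound the success probability on the blank program. That program depends on $x$ only through at most $d^\alpha$ samples and the integer $\|x\|^2\le d^3$. Suppose the solver printed $\pm(x,0)$ with probability bounded away from zero, for some choice of $B,v,t,\theta$ at infinitely many $N$. A circuit with these choices built in could take the samples, form the blank program for every possible value of $\|x\|^2$, run the solver within its time limit, and check each answer against the equations. It would have polynomial size and would find a common solution with probability bounded away from zero. Fixing its best random coins, we would contradict $\PQ(\alpha)$.
\end{proof}

We now finish the proof. For fixed $B,v,t,\theta$, a trial is a polynomial size computation on $x$ and the samples. By Lemma~\ref{lem:prf}, using a seed changes its success probability by $o(1)$. This holds uniformly, since the worst input for each $N$ can be built into the circuit. So a trial succeeds with probability at least $2/3-o(1)$ if $|\theta-\Gamma u_t|\le1$, and with probability $o(1)$ if $|\theta-\Gamma u_t|\ge\Gamma/\kappa$.

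By Hoeffding's inequality, the vote on a guess of either kind is wrong with probability $e^{-\Omega(\log^2\kappa)}$. Run Algorithm~\ref{alg} for $t=1,\dots,N$. There are polynomially many pairs $(t,\theta)$, so with probability $1-o(1)$ no such vote is wrong. Since $|u_t|\le\kappa^3$, the range of $\theta$ contains an accurate guess. Hence each run stops and prints a value with $|\theta/\Gamma-u_t|<1/\kappa=N^{-c}$.

Each data entry of \eqref{eq:hard} is a sum of polynomially many integers of $O(\log N)$ bits, and each term can be computed from $B$, $v$, $x$ and the seed. The algorithm therefore stores only $x$, the seed, some counters, the workspace of Lemma~\ref{lem:prf} and the workspace of the solver. This is $\widetilde O(S(n,2N)+n)$ bits. Since $K=N^{80c}$, the running time is polynomial in $N$. \qed

\subsection{Proof of Theorem~\ref{thm:ineq}}

\begin{lemma}[Short Walks]\label{lem:walk}
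Suppose there is a walk of length $L$ from $s$ to $t$. With probability at least $9/10$, the layered graph has a unique lightest path from $(0,s)$ to $(L,t)$. In that case \eqref{eq:path} is $K$-regular for a fixed polynomial $K$ in $LM$. The vector $x_\star$ has ones at $(i,a_e)$ and $(i,b_e)$ for the arcs $(i,e)$ of this path, and zeros elsewhere.
\end{lemma}
\begin{proof}
Condition on the weights in the layers before $i$. They determine the least weight of a path from $(0,s)$ to each reachable vertex of layer $i-1$. Two distinct arcs into layer $i$ have independent uniform weights, so the lightest paths ending in those two arcs tie with probability at most $1/p$. With probability at least $1-LM^2/p\ge9/10$ there is no tie in any layer. By induction on $i$, every reachable vertex then has a unique lightest path.

Let $f_\star$ be the indicator of the lightest path to $(L,t)$, and let $X_\star=x_\star x_\star^\top$. Because the pairs $(a_e,b_e)$ are distinct, $X_\star$ has $f=f_\star$. It satisfies (a)--(c) with $\xi=0$.

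Let $X$ be any symmetric matrix that satisfies the relaxed inequalities, and let $\Delta=\ip C{X-X_\star}$, where $C$ is the cost in \eqref{eq:path} before doubling. Equations were relaxed in both directions, so $\xi\ge0$. We use the following sensitivity theorem \cite{CGST}. If $G$ is totally unimodular with $J$ columns, the system $Gf\le h$ is feasible, and $f$ violates each inequality by at most $\xi$, then some feasible $f'$ has $\|f-f'\|_\infty\le J\xi$. Applied to (a), it gives a unit flow $f'$ with $\|f-f'\|_\infty\le LM\xi$.

The layered graph is acyclic, so $f'$ is a convex combination of paths. Weights are integers, so every other path is heavier than $f_\star$ by at least one. Therefore
\[
\|f'-f_\star\|_\infty\le\ip w{f'-f_\star}\le\ip w{f-f_\star}+p(LM)^2\xi .
\]
Adding $\|f-f'\|_\infty+\xi\le(LM+1)\xi$ gives $\|f-f_\star\|_\infty+\xi\le\Delta$. Each sum in (b) has at most $k$ terms, so the diagonal entries of $X-X_\star$ have magnitude at most $k\Delta$. Since $x_\star$ has entries in $\{0,1\}$, condition (c) then yields
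\begin{equation}\label{eq:sharp}
\max_{\mu,\nu}|(X-X_\star)_{\mu\nu}|\le3k\,\ip C{X-X_\star}.
\end{equation}
In particular $X_\star$ is the unique solution of \eqref{eq:path}.

Let $Z=(\|x_\star\|^2I-x_\star x_\star^\top)/(6kn^2)$. Since $\|x_\star\|^2=2L\le n$, the magnitudes of its entries sum to at most $1/3k$. By \eqref{eq:sharp}, $X_\star$ minimizes $\ip{C-Z}X$ over the polyhedron $\Amap X\ge b$. Linear programming duality gives $y\ge0$ with
\[
C-\Amap^*y=Z,\qquad \ip by=\ip{C-Z}{X_\star}=\ip C{X_\star}.
\]
So $y$ is a dual solution of the SDP, and its slack has $n-1$ eigenvalues equal to $L/(3kn^2)$. Every inequality contains $\xi$ with coefficient one. The $(0,0)$ entry of the slack therefore shows that $\|y\|_1\le3p(LM)^2$ for every dual feasible $y$. Doubling the data leaves the primal and dual solutions unchanged, and all the bounds are polynomial in $LM$.
\end{proof}

To test whether $t$ is within distance $L$ of $s$, draw the $2L$ numbers $g_i,h_i$ and run the solver on \eqref{eq:path}, computing its data on demand. Stop the solver if it exceeds its time or memory limit. Answer yes only if its output, up to sign, encodes a walk from $s$ to $t$. A yes answer is always correct. Because of the loops, distance at most $L$ implies a walk of length exactly $L$, and then Lemma~\ref{lem:walk} gives the answer yes with probability at least $\frac9{10}\cdot\frac23$. With $O(\log N)$ repetitions the error probability is at most $N^{-4}$. The test uses $\widetilde O(S(n,4n^2)+n)$ bits.

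We reduce general reachability to this test by storing a sparse set of vertices, as in \cite{UY,BBRS}. Mark $s$, $t$ and $\lceil3(N/L)\ln N\rceil$ independent uniform vertices. Suppose $t$ is reachable, and fix a simple path from $s$ to $t$. Any $L$ consecutive vertices on it are all unmarked with probability at most $N^{-3}$. So with probability at least $1-N^{-2}$, successive marked vertices on the path are within distance $L$. Run a graph search from $s$ on the marked vertices, using the test to decide adjacency. It makes at most $N^2$ tests and stores $\widetilde O(N/L)$ further bits. It reaches $t$ with probability $1-O(N^{-2})$ if $t$ is reachable, and never otherwise. \qed

\end{document}
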